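# Dynamic Regret with Untrusted Decision Predictions via Two Pythagorean Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Zhang (2026), which shows that AdaHedge, run over gradient-based, prediction-based and hybrid experts, adapts to both the path length of the minimizers and the error of their predictions. The existing proof imports the small-loss bound of AdaHedge, whose derivation uses Bernstein's inequality, a third-order Taylor estimate and a bound on cumulative variance. We give a short, self-contained proof that needs none of these. Its main step is the inequality $(\lambda+\delta)^2\le\lambda^2+\mathbb E X^2$ for the mixability gap $\delta$ of a nonnegative loss $X$ at learning rate $1/\lambda$, which follows from $x\le\sinh x$. The ordinary Pythagorean inequality for projections then handles the gradient-based and hybrid experts together. We keep the same algorithms and assumptions, recover the instance-dependent refinement, and lower the additive term from $\frac{16}{3}GD\ln N+2GD$ to $4GD\ln N$.

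## 1 Introduction

In online convex optimization, dynamic regret compares a learner with the minimizer of each round's loss. Gradient descent controls it through the distance $P_T$ that the minimizers travel (Zinkevich, 2003). When predictions of the minimizers are available, playing them controls it through their total error $\bar E_T$. The learner does not know in advance which guarantee is better.

Zhang (2026) obtains both by aggregating $N=O(\log T)$ experts with AdaHedge (De Rooij et al., 2014). For $G$-Lipschitz losses on a domain of diameter $D$, Theorems 6 and 7 of that paper state that

$$\mathrm{DReg}_T\le U+2\sqrt{GD\,U\ln N}+\tfrac{16}{3}GD\ln N+2GD, \tag{1}$$

where $U$ is the smallest of the experts' guarantees. In particular, exact predictions give regret $O(GD\log\log T)$.

Much of the proof of (1) lies in a cited result, Theorem 8 of De Rooij et al. (2014). That result rests on a chain of lemmas which bounds the mixability gap by a variance and then bounds the variance by a loss. We remove the passage through the variance. AdaHedge increases its inverse learning rate $\lambda$ in proportion to each gap $\delta$, so the quantity to control is $2\lambda\delta+\delta^2$. For nonnegative losses, this whole expression is at most the second moment of the loss, and the proof takes three lines. Table 1 compares the two routes.

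**Table 1:** Comparison of the proofs. "R" denotes De Rooij et al. (2014), numbered as on arXiv.

| Step | Zhang (2026), including the cited proof | This paper |
|---|---|---|
| Bounding $2\lambda\delta$ | Bernstein's inequality and a third-order Taylor estimate (R, Lemmas 4–5) | $1+\ln z\le z$ and $x\le\sinh x$ |
| Bounding $\delta^2$ | Separate estimate from the loss range | Part of the same inequality |
| Passing from variance to loss | R, Lemma 7 | Not needed |
| Anchored update | Optimality condition, two three-point identities, Young's inequality | One projection |
| Additive term | $\frac{16}{3}GD\ln N+2GD$ | $4GD\ln N$ |

The paper makes three contributions:

- We prove a Pythagorean inequality for the mixability gap (Lemma 2) and derive the small-loss bound for unmodified AdaHedge from it (Lemma 3).
- We view the anchored update as a projection in $\mathbb R^{2d}$, which displays the instance-dependent correction directly (Lemma 1).
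- We deduce (1) for both expert pools, with a smaller additive term (Theorem 2).

Beyond elementary scalar inequalities, the proofs use only Jensen's inequality, the monotonicity of power means and the projection inequality.

## 2 Related Work

### 2.1 Dynamic Regret and Predictions

Telescoping squared distances to a moving comparator is due to Zinkevich (2003). Zhang et al. (2018) aggregate a geometric grid of step sizes to adapt to the path length. Zhang (2026) adds the prediction-based and anchored experts. Our Lemma 1 and Theorem 1 restate bounds from that paper, which we prove afresh. The lifting in Lemma 1 is the familiar device that turns ridge regression into least squares.

### 2.2 Expert Aggregation and Small-Loss Bounds

Small-loss bounds with self-tuned learning rates go back to Auer et al. (2002) and Cesa-Bianchi et al. (2007). The analysis closest to ours is that of De Rooij et al. (2014), and we retain its outline: bound the regret by twice the cumulative gap, telescope the squared cumulative gap, and solve a quadratic. The first step uses a monotonicity argument that they credit to Kalnishkan & Vyugin (2005). Their longer analysis also gives a variance bound and an improvement for very large losses. We do not recover these, and (1) uses neither.

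Other analyses of such learning rates bound the regret through the norms or ranges of the loss vectors (Orabona & Pál, 2018; Orabona, 2019, Section 7.6; Aggarwal, 2026). These bounds do not imply (1), because one poor expert keeps the range large.

The estimate $2\lambda\delta\le\mathbb EX^2$ for nonnegative losses is classical and follows from $e^{-x}\le1-x+x^2/2$. Putta & Agrawal (2022) combine its log-barrier analogue with an AdaHedge-type learning rate. Such an estimate can also replace Bernstein's inequality here, but it leaves $\delta^2$ to be bounded separately through the loss range. This term arises because the learning rate lags by one round, an issue that Orseau & Hutter (2021) treat in general. Lemma 2 shows that the classical estimate remains true with $\delta^2$ added to its left side. We are not aware of an earlier statement of this inequality.

## 3 Problem Setup

In round $t=1,\dots,T$, the learner sees an arbitrary prediction $\tilde x_t\in\mathcal K$, plays $x_t\in\mathcal K$, and then observes a loss $f_t:\mathcal K\to\mathbb R$. All norms are Euclidean.

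### 3.1 Assumptions

**Assumption 1.** The domain $\mathcal K\subset\mathbb R^d$ is convex and compact, with diameter $D>0$.

**Assumption 2.** Each $f_t$ is convex and $G$-Lipschitz, where $G>0$. The subgradients supplied to the experts have norm at most $G$.

### 3.2 Performance Measure

Fix minimizers $x_t^*\in\arg\min_{\mathcal K}f_t$ and write

$$\mathrm{DReg}_T=\sum_{t=1}^T\big[f_t(x_t)-f_t(x_t^*)\big],\qquad P_T=\sum_{t=1}^{T-1}\|x_{t+1}^*-x_t^*\|,\qquad \bar E_T=\sum_{t=1}^T\|\tilde x_t-x_t^*\|.$$

The prediction-free benchmark and its associated step size are

$$R^*=G\sqrt{T(D^2+2DP_T)},\qquad \eta^*=\frac{R^*}{TG^2}.$$

## 4 Algorithms

We recall the algorithms of Zhang (2026), with AdaHedge written out in full.

### 4.1 Base Experts

**Online Anchor Mirror Descent (OA-MD).** Given $\eta>0$ and $\alpha\ge0$, this expert starts anywhere in $\mathcal K$. It takes a subgradient $g_t$ of $f_t$ at its own iterate $y_t$ and sets

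$$y_{t+1}=\arg\min_{y\in\mathcal K}\Big\{\eta\langle g_t,y\rangle+\alpha\|y-\tilde x_t\|^2+\tfrac12\|y-y_t\|^2\Big\}. \tag{2}$$

Its instance-dependent correction is $B_T=\sum_{t=1}^Tb_t$, where

$$b_t=\|y_{t+1}-\tilde x_t\|^2+\|y_{t+1}-x_t^*\|^2-\|\tilde x_t-x_t^*\|^2.$$

**Online Gradient Descent (OGD).** This is the case $\alpha=0$ of (2).

**Follow-The-Prediction (FTP).** This expert plays $\tilde x_t$.

### 4.2 Meta-Algorithm

Given expert decisions $x_t^{(1)},\dots,x_t^{(N)}$ and probability weights $w_t$, the learner plays $x_t=\sum_kw_t^{(k)}x_t^{(k)}$. It assigns the losses

$$\ell_t^{(k)}=\frac{f_t(x_t^{(k)})-\min_if_t(x_t^{(i)})}{GD}\in[0,1].$$

Let $L_t=\sum_{s\le t}\ell_s\in\mathbb R^N$, and let $\mathbb E_t$ denote the average over experts with weights $w_t$. Starting from $\Delta_0=0$, AdaHedge sets

$$\lambda_t=\frac{\Delta_{t-1}}{\ln N},\qquad w_t^{(k)}\propto e^{-L_{t-1}^{(k)}/\lambda_t},\qquad \delta_t=\mathbb E_t\ell_t+\lambda_t\ln\mathbb E_te^{-\ell_t/\lambda_t},\qquad \Delta_t=\Delta_{t-1}+\delta_t.$$

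The number $\delta_t$ is the mixability gap. It can be expressed through the soft minimum

$$F_\lambda(L)=-\lambda\ln\Big(\frac1N\sum_ke^{-L^{(k)}/\lambda}\Big)\in\Big[\min_kL^{(k)},\ \min_kL^{(k)}+\lambda\ln N\Big], \tag{3}$$

where the inclusion follows by comparing the sum with its largest term. Substituting the weights gives

$$\mathbb E_t\ell_t-\delta_t=F_{\lambda_t}(L_t)-F_{\lambda_t}(L_{t-1}). \tag{4}$$

When $\lambda_t=0$, AdaHedge defines the pair $(w_t,\delta_t)$ as its limit for $\lambda_t\downarrow0$. Thus $w_t$ is uniform on the experts minimizing $L_{t-1}^{(k)}$, and (4) holds with $F_0(L)=\min_kL^{(k)}$.

### 4.3 The Complete Framework

Let $K_A=\lceil\log_2T\rceil+1$ and $\eta_i=2^{-i}D/G$ for $0\le i<K_A$. We keep the original names of the two AdaHedge variants.

**Variant II.** The pool contains FTP and one OGD expert for each $\eta_i$, so $N=K_A+1$.

**Variant III.** The pool also contains one OA-MD expert with $\alpha=1$ for each $\eta_i$, so $N=2K_A+1$. We write $B_T^{(i)}$ for the correction of that expert.

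## 5 Main Results

Section 5.1 states the two Pythagorean inequalities and the small-loss bound. Section 5.2 treats single experts, and Section 5.3 combines the two levels. Appendices A and B contain the complete proofs.

### 5.1 Key Lemmas

**Lemma 1** (Anchored step). *The update (2) satisfies*

$$\|y_{t+1}-x_t^*\|^2+2\alpha b_t\le\|y_t-\eta g_t-x_t^*\|^2.$$

See Appendix A.1.

**Lemma 2** (Mixability gap). *Let $X\ge0$ be a random variable with finitely many values, let $\lambda>0$, and put $\delta=\mathbb EX+\lambda\ln\mathbb Ee^{-X/\lambda}$. Then $\delta\ge0$ and*

$$(\lambda+\delta)^2\le\lambda^2+\mathbb EX^2.$$

See Appendix A.2.

**Lemma 3** (Small-loss bound). *With $N\ge3$ experts and losses in $[0,1]$, AdaHedge satisfies, for every expert $k$,*

$$\sum_{t=1}^T\mathbb E_t\ell_t-L_T^{(k)}\le2\sqrt{L_T^{(k)}\ln N}+4\ln N.$$

See Appendix A.3.

### 5.2 Individual Expert Bounds

**Theorem 1** (Base experts).

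*(a) For $\eta\in[\eta^*/2,\eta^*]$ and $\alpha\ge0$, the expert (2) has dynamic regret at most $\frac54R^*-\frac\alpha\eta B_T$.*

*(b) Some grid point $\eta_j$ lies in $[\eta^*/2,\eta^*]$.*

*(c) FTP has dynamic regret at most $G\bar E_T$.*

See Appendix B.1.

**Remark 1.** The original argument for (b) uses $\eta^*\le D/G$, which fails when $P_T>(T-1)D/2$. The conclusion survives, and our proof covers that range.

### 5.3 Combined Guarantees

**Theorem 2** (Variants II and III). *Let $j$ be any index as in Theorem 1(b), and set*

$$U=\begin{cases}\min\big\{\frac54R^*,\ G\bar E_T\big\}&\text{for Variant II},\\[4pt] \min\big\{\frac54R^*,\ G\bar E_T,\ \frac54R^*-\frac{\alpha}{\eta_j}B_T^{(j)}\big\}&\text{for Variant III}.\end{cases}$$

*Then $U\ge0$ and, with $N$ the size of the corresponding pool,*

$$\mathrm{DReg}_T\le U+2\sqrt{GD\,U\ln N}+4GD\ln N.$$

See Appendix B.2.

The two values of $U$ are the quantities $D^*$ and $D^{**}$ of Zhang (2026). Theorem 2 therefore implies Theorems 6 and 7 of that paper for every horizon and every instance.

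**Remark 2.** The proof of Lemma 3 uses the upper bound on the losses only to replace $\ell_t^2$ by $\ell_t$. Omitting that step shows that, for $N\ge3$ and arbitrary nonnegative losses, the regret of AdaHedge is at most $2\sqrt{\ln N\sum_t\mathbb E_t\ell_t^2}$, with no additive term.

## 6 Conclusion

We have proved the consistency and robustness guarantee of Zhang (2026), including its aggregation bound, from one squared inequality at each level. The first tracks an expert's squared distance to the minimizer, and the second tracks AdaHedge's squared cumulative gap. The argument dispenses with the variance analysis and improves the additive constant. Since the algorithms are unchanged, they still require evaluating the loss at every expert's decision.

## A Proofs of Lemmas

### A.1 Proof of Lemma 1

*Proof.* If $p$ is the Euclidean projection of $z$ onto a closed convex set containing $q$, then $\|p-z\|^2+\|p-q\|^2\le\|z-q\|^2$.

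In $\mathbb R^{2d}$, put $Jy=(y,\sqrt{2\alpha}\,y)$ and $z=(y_t-\eta g_t,\sqrt{2\alpha}\,\tilde x_t)$. The objective in (2) equals $\frac12\|Jy-z\|^2$ up to an additive constant, so $Jy_{t+1}$ is the projection of $z$ onto $J\mathcal K$. Hence

$$\|Jy_{t+1}-z\|^2+\|Jy_{t+1}-Jx_t^*\|^2-\|z-Jx_t^*\|^2\le0.$$

The last $d$ coordinates contribute exactly $2\alpha b_t$ to the left side. The first $d$ contribute at least $\|y_{t+1}-x_t^*\|^2-\|y_t-\eta g_t-x_t^*\|^2$. $\square$

### A.2 Proof of Lemma 2

*Proof.* Replacing $X$ by $X/\lambda$, we may assume $\lambda=1$. Jensen's inequality gives $\delta\ge0$, and $1+\ln z\le z$ gives $1+\delta\le\mathbb E[X+e^{-X}]$. Squaring and applying Jensen's inequality again,

$$(1+\delta)^2\le\mathbb E\big[(X+e^{-X})^2\big]=\mathbb E\big[1+X^2-2e^{-X}(\sinh X-X)\big]\le1+\mathbb EX^2,$$

since $\sinh x\ge x$ for $x\ge0$. $\square$

### A.3 Proof of Lemma 3

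*Proof.* Write $H=\sum_t\mathbb E_t\ell_t$. Lemma 2 gives $\delta_t\ge0$ and $2\lambda_t\delta_t+\delta_t^2\le\mathbb E_t\ell_t^2$, and both inequalities pass to the limit that defines the case $\lambda_t=0$. Since $\ln N\ge1$,

$$\Delta_t^2-\Delta_{t-1}^2=2\lambda_t\delta_t\ln N+\delta_t^2\le(\mathbb E_t\ell_t^2)\ln N.$$

Summing and using $\ell_t^2\le\ell_t$ yields

$$\Delta_T^2\le H\ln N. \tag{5}$$

Next, $e^{-F_\lambda(L)}$ is the power mean of order $1/\lambda\in(0,\infty]$ of the numbers $e^{-L^{(k)}}$. Power means are nondecreasing in their order, so $F_\lambda(L)$ is nondecreasing in $\lambda$. Since $\lambda_t\le\lambda_{t+1}$ and $F_{\lambda_1}(L_0)=0$, relations (4) and (3) give

$$H-\Delta_T\le\sum_{t=1}^T\big[F_{\lambda_{t+1}}(L_t)-F_{\lambda_t}(L_{t-1})\big]=F_{\lambda_{T+1}}(L_T)\le L_T^{(k)}+\Delta_T.$$

Thus $H-L_T^{(k)}\le2\Delta_T$. Inserting this into (5) gives $\Delta_T(\Delta_T-2\ln N)\le L_T^{(k)}\ln N$. This forces $\Delta_T\le\sqrt{L_T^{(k)}\ln N}+2\ln N$, and the lemma follows. $\square$

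## B Proofs of Theorems

### B.1 Proof of Theorem 1

*Proof.* (a) Set $x_{T+1}^*=x_T^*$, $a_t=\|y_t-x_t^*\|^2$ and $r_t=f_t(y_t)-f_t(x_t^*)$. By convexity, $r_t\le\langle g_t,y_t-x_t^*\rangle$, so the right side of Lemma 1 is at most $a_t-2\eta r_t+\eta^2G^2$. The map $u\mapsto\|y_{t+1}-u\|^2$ is $2D$-Lipschitz on $\mathcal K$, so the left side is at least $a_{t+1}-2D\|x_{t+1}^*-x_t^*\|+2\alpha b_t$. Summing over $t$, with $a_1\le D^2$ and $a_{T+1}\ge0$, gives

$$\sum_{t=1}^Tr_t+\frac\alpha\eta B_T\le\frac{\eta TG^2}{2}+\frac{D^2+2DP_T}{2\eta}=\frac{R^*}{2}\Big(\frac{\eta}{\eta^*}+\frac{\eta^*}{\eta}\Big)\le\frac54R^*.$$

(b) Since $0\le P_T\le(T-1)D$, we have $D/(G\sqrt T)\le\eta^*\le\sqrt2\,D/G$. The intervals $[\eta_i,2\eta_i]$ cover $[D/(GT),\,2D/G]$, so one of them contains $\eta^*$.

(c) Sum the inequalities $f_t(\tilde x_t)-f_t(x_t^*)\le G\|\tilde x_t-x_t^*\|$. $\square$

### B.2 Proof of Theorem 2

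*Proof.* By Theorem 1, some expert $k$ in the pool has dynamic regret $\mathrm{DReg}_T^{(k)}\le U$. Because $f_t(x_t^*)\le\min_if_t(x_t^{(i)})$,

$$0\le GD\,L_T^{(k)}\le\mathrm{DReg}_T^{(k)}\le U.$$

If $T=1$, then $\mathrm{DReg}_T\le GD\le4GD\ln N$ and we are done. Otherwise $N\ge3$. Convexity gives $f_t(x_t)-f_t(x_t^{(k)})\le GD\,(\mathbb E_t\ell_t-\ell_t^{(k)})$. Summing and applying Lemma 3,

$$\mathrm{DReg}_T\le\mathrm{DReg}_T^{(k)}+GD\Big(2\sqrt{L_T^{(k)}\ln N}+4\ln N\Big)\le U+2\sqrt{GD\,U\ln N}+4GD\ln N.\qquad\square$$
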